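\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\iu}{\mathrm i}

\title{Realizability in Multi-task Q-Learning:\\ The Genus of the Environment Sets the Cost of a Shared Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of Multitask Fitted Q-Iteration (MFQI) in \cite{source} assumes that the optimal action-value functions of all tasks and stages are bounded linear functions of one encoder. We ask when this holds for the tasks on which MFQI was introduced: reaching goals in a deterministic environment with reversible moves. If the encoder lies in the unit ball, $T$ tasks can always be served by decoders of norm $O(\sqrt T)$, with no sharing at all. We prove that for single-goal tasks in any planar environment, norm $O(\log^3 T)$ gives an exact representation, whatever the number of states and the horizon. For environments of genus $g$ with at most $k$ goals per task, and horizon at least $\log_2T$, the worst-case norm is $\sqrt{\min\{T,g+k\}}$ up to factors polylogarithmic in $T$. The main step shows that the distance profiles to the boundary of a planar region have $\varepsilon$-nets of size $O(\varepsilon^{-2})$ at every scale.
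\end{abstract}

\section{Introduction}

Offline data for any one task is often scarce, so it is attractive to learn many tasks together. MFQI \cite{borsa} does this with a shared encoder and one linear decoder per task. Manda Kausthubh and Raghuram Bharadwaj \cite{source} study its generalization under the assumption that
\[
Q_h^{*,t}(s,a)=\langle\phi(s,a),w_h^t\rangle,\qquad \|\phi(s,a)\|_2\le1,\quad \|w_h^t\|_2\le1,
\]
for every task $t$ and stage $h$. Their downstream bound is stated through the Rademacher complexity of the decoders, which is controlled by these norms in any dimension.

This raises a question that precedes any statistical analysis. \emph{How large must the norms be for the assumption to be true, and which property of the environment decides this?} The natural test is the setting of the original experiments \cite{borsa}, where an agent moves deterministically among rooms and each task is a target location. Optimal values there are functions of shortest-path distance. Every task has its own optimal policy, and walls can make distance very irregular, so it is not clear that linear decoders can share anything.

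We show that they can share almost everything, however the walls are placed. Polynomial cost arises only from handles, such as overpasses, and from tasks with many goals.

\textbf{Contributions.}
\begin{itemize}
\item For any planar environment and any $T$ goals, we construct one encoder that represents all tasks and stages exactly, with decoder norm $O(\log^3T)$. In a grid maze, norm $O(\log^3H)$ serves all goals at once.
\item For genus $g$ and at most $k$ goals per task, we determine the worst-case norm up to logarithmic factors. The lower bounds also apply to approximate representations and to the width of the encoder.
\item We prove a covering theorem with exponent two for planar distance profiles. It extends the recent tight count of exact profiles \cite{fmw} to all scales.
\item We deduce bounds on the width and on the upstream and downstream Rademacher complexities, with realizability proved rather than assumed.
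\end{itemize}

\section{Related Work}

\paragraph{Multitask and Goal-Conditioned RL.}
Theoretical work on representation sharing usually postulates a factorization of the values or the dynamics \cite{source,hu,ishfaq}. Factorized goal-conditioned values were studied empirically in \cite{schaul,borsa}. Wang and Isola \cite{wang} prove limitations of standard architectures for general quasimetrics. We identify a class of environments in which the factorization exists.

\paragraph{Factorization of Distance Kernels.}
The closest results that we know come from harmonic analysis, where our norm is called the Schur multiplier norm. Haagerup, Steenstrup and Szwarc \cite{hss} compute it for every function of distance on a homogeneous tree. Ozawa \cite{ozawa} bounds it for exponentials of distance on hyperbolic graphs of bounded degree, with a constant that depends on the graph. Planar graphs are not uniformly hyperbolic, and we know of no earlier polylogarithmic bound for them.

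\paragraph{Distances in Planar Graphs.}
Shortest-path separators give compact approximate distance oracles \cite{thorup,kks}, whose decoders take a minimum and are not linear. For a face of length $L$ in an unweighted planar graph, Li and Parter \cite{lp} found a forbidden configuration among the distance profiles to the face, and deduced that there are $O(L^3)$ profiles. Fredslund-Hansen, Mozes and Weimann \cite{fmw} obtained the tight bound $O(L^2)$; see also \cite{zp}. Counts of rounded profiles, with larger exponents, are used in \cite{kluk}. An exact count by itself bounds our norm only by a power of the horizon. We need exponent two at every resolution. We get it by combining the configuration of \cite{lp} with Galashin's theorem on chord separated sets \cite{galashin} and a volume argument modeled on that of Chazelle and Welzl \cite{cw}.

\paragraph{Summary.}
Our graph decomposition uses standard tools: layering \cite{baker}, tree--cotree decompositions \cite{eppstein} and recursive separators \cite{thorup}. The covering theorem, the exact factorization and its dependence on the genus are, to our knowledge, new.

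\section{Preliminary}

\textbf{Goal-reaching MDPs.}
Let $G$ be a finite connected undirected graph on the state space $\cS$, with shortest-path distance $\rho$. Each of the $K$ actions sends $s$ to a state $s\cdot a$, which is $s$ or a neighbor of $s$, and all these moves are available. The \emph{genus} $g$ is the least number of handles that must be attached to a sphere to draw $G$ without crossings. A floor plan with $b$ overpasses has genus at most $b$. A \emph{grid maze} is a connected finite subgraph of the square lattice, and has genus zero.

Task $t\in[T]$ has a nonempty set $Z_t$ of at most $k$ goal states. It pays $1/H$ whenever $s\cdot a\in Z_t$, so returns over the horizon $H$ lie in $[0,1]$. It is optimal to walk to the nearest goal and stay there. Hence
\begin{equation}\label{eq:Q}
Q_h^{*,t}(s,a)=\frac1H\bigl(H-h+1-\rho(s\cdot a,Z_t)\bigr)_+ .
\end{equation}
We write $N=|\bigcup_tZ_t|\le kT$ and $m=\min\{T,H\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

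\subsection{Shared Representations}

\begin{definition}[Sharing norm]
The sharing norm $B^*$ is the least $B$ for which there are a width $d$, an encoder $\phi$ with values in the unit ball of $\mathbb R^d$, and decoders with $\|w_h^t\|_2\le B$, such that $Q_h^{*,t}(s,a)=\langle\phi(s,a),w_h^t\rangle$ for all $s,a,h,t$.
\end{definition}

Assumption 3.1 of \cite{source} requires $B^*\le1$. Exact width is not a useful measure here: for $T$ distinct single goals, the functions $Q_H^{*,t}$ are already linearly independent. The norm controls the width needed for approximation (Corollary~\ref{cor}).

\subsection{Role of the Factorization Norm}

For a complex matrix $A$, let $\gamma_2(A)$ be the least value of $\max_x\|a_x\|\max_y\|b_y\|$ over factorizations $A(x,y)=\langle a_x,b_y\rangle$. This is a norm \cite{lmss}. For real $A$, separating real and imaginary parts gives real vectors of the same lengths. By \eqref{eq:Q},
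\[
B^*=\gamma_2(M),\qquad M\bigl(x,(t,j)\bigr)=\frac{(j-\rho(x,Z_t))_+}{H}\quad(x\in\cS,\ t\in[T],\ j\in[H]).
\]
We use four standard properties.
\begin{itemize}
\item[(P1)] $\gamma_2$ does not increase when rows or columns are deleted, repeated, or multiplied by scalars of modulus at most one.
\item[(P2)] If $A$ has at most $R$ distinct rows, or at most $R$ distinct columns, then $\gamma_2(A)\le\sqrt R\max|A(x,y)|$.
\item[(P3)] If the rows are partitioned into blocks of norm at most $\beta$, and each column is nonzero in at most $R$ blocks, then $\gamma_2(A)\le\beta\sqrt R$.
\item[(P4)] An $R\times R$ matrix has trace norm at most $R\,\gamma_2(A)$.
\end{itemize}
For (P2), use coordinate vectors on one side. For (P3), factor the blocks in orthogonal subspaces with row vectors in the unit ball, giving the zero vector to each zero column. For (P4), multiply the Frobenius norms of the two factors.

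\section{Shared Encoders for Goal-Reaching Tasks}

\subsection{Construction of the Encoder}

We cut the environment into a hierarchy of discs of perimeter $O(H)$. Inside a disc that contains no goal of a task, the value of a state is determined by its distances to the boundary. These consist of an additive offset and a \emph{profile}. A Fourier expansion of \eqref{eq:Q} turns the offset into a phase, which costs nothing. The encoder then records the profile by one-hot features at a sequence of resolutions.

Passing from resolution $2\delta$ to $\delta$ costs about $\delta$ times the square root of the size of a $\delta$-net. Each resolution therefore costs the same amount if the nets have size of order $\delta^{-2}$. Any larger exponent would give a polynomial bound.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:upper}
Goal-reaching tasks satisfy the following bounds.
\begin{itemize}
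\item[(a)] In every environment $B^*\le2\sqrt T$, and
\[
B^*\le C\bigl(\sqrt g+\sqrt k\,\log 2N\bigr)\log^2 2m .
\]
In particular, $B^*\le C\log^32T$ for single goals in a planar environment.
\item[(b)] For single goals in a grid maze, $B^*\le C\log^32H$.
\item[(c)] For a discount $\gamma\in(0,1)$, the values $\gamma^{\rho(s\cdot a,Z_t)}$ of a unit reward paid on first arrival satisfy (a) with $m=T$, and (b) with $H$ replaced by $1/(1-\gamma)$.
\end{itemize}
\end{theorem}

An \emph{$\varepsilon$-representation} is an encoder with linear decoders that reproduces every $Q_h^{*,t}(s,a)$ to within $\varepsilon$. Its norm is $\max\|\phi\|_2\max\|w_h^t\|_2$.

\begin{theorem}\label{thm:lower}
The dependence on $k$ and $g$ is necessary, and some logarithmic loss is unavoidable.
\begin{itemize}
\item[(a)] Let $\mu=\min\{T,k\}$. For every $H$ there is an instance on a path in which each $\frac14$-representation has norm at least $c\sqrt\mu$ and width at least $c\mu$.
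\item[(b)] Let $\mu=\min\{T,g\}\ge8$ and $H\ge\log_2\mu$. There is a single-goal instance of genus at most $g$ and degree at most four in which each $\frac1{4\log_2\mu}$-representation has norm at least $c\sqrt\mu/\log^{3/2}\mu$ and width at least $c\mu/\log\mu$.
\item[(c)] (A consequence of \cite{hss}.) For every $H$ there is a single-goal instance on a tree with $B^*\ge c\log H$.
\end{itemize}
\end{theorem}

\paragraph{Remarks.}
For $H\ge\log_2T$, the two theorems show that the largest $B^*$ over instances with $T$ tasks, genus at most $g$ and at most $k$ goals per task is
\[
\widetilde\Theta\Bigl(\sqrt{\min\{T,\,g+k\}}\Bigr),
\]
where only powers of $\log 2T$ are hidden. In this sense the whole family costs as much as $g+k$ unrelated tasks. By Theorem~\ref{thm:lower}(b), determinism, reversibility and a small action set do not by themselves give more than a polylogarithmic saving. By part (c), the unit-norm assumption taken literally fails even on trees. All proofs are in the appendix.

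\subsection{Covering Numbers of Distance Profiles}

A \emph{disc graph} $D$ is a connected graph with positive integer edge lengths, drawn without crossings in a closed disc whose boundary is a cycle of $D$. Parallel edges are allowed. Write $\partial D$ for the vertices of that cycle, and call its total length $L$ the perimeter. For vertices $x,x'$ set
\[
\Delta(x,x')=\max_{p,p'\in\partial D}\bigl|\rho_D(x,p)-\rho_D(x,p')-\rho_D(x',p)+\rho_D(x',p')\bigr|.
\]
This pseudometric compares distances to the boundary up to an additive offset.

\begin{theorem}\label{thm:net}
For every $\delta>0$, the vertex set of a disc graph of perimeter $L$ contains a $\delta$-net for $\Delta$ of size at most $C(1+L/\delta)^2$.
\end{theorem}

For $\delta<1$ this is the quadratic count of \cite{fmw}. For $\delta=\varepsilon L$ with $\varepsilon\le1$, it gives $O(\varepsilon^{-2})$ profiles, independently of $L$ and of the size of $D$.

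\subsection{Width and Generalization Bounds}

\begin{corollary}\label{cor}
Let $B$ be any of the upper bounds on $B^*$ in Theorem~\ref{thm:upper}(a,b) that applies.
\begin{itemize}
\item[(a)] For $\varepsilon\in(0,1)$ there is an $\varepsilon$-representation of width at most $CB^2\varepsilon^{-2}\log(2|\cS|TH)$.
\item[(b)] Fix a stage, and $n$ state--action pairs per task. The class of all unit-ball encoders with decoders of norm at most $B$ contains the optimal values. Its multitask Rademacher complexity is at most $3B\sqrt{(|\cS|K+T)/(nT)}$.
\item[(c)] One encoder, depending only on the environment, $H$ and $k$, exactly realizes every task with at most $k$ goals. Its decoder class has Rademacher complexity at most
\[
C\bigl(\sqrt g+\sqrt k\log2|\cS|\bigr)\log^2(2H)/\sqrt n .
\]
For single goals in a grid maze, one can instead obtain $C\log^3(2H)/\sqrt n$.
\end{itemize}
\end{corollary}

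For $T\le|\cS|K$, part (b) improves the tabular rate $\sqrt{|\cS|K/n}$ by a factor $\sqrt{T/(g+k)}$, up to logarithms. This is the $1/\sqrt{nT}$ scaling sought in \cite{source}. These are bounds on function classes, so they govern regression on unbiased value labels. We make no claim about bootstrapped iteration, for which realizability and concentrability do not suffice in general \cite{foster}.

\section{Conclusion}

For deterministic goal reaching with reversible moves, the shared-encoder assumption holds at polylogarithmic cost in the plane, and its worst-case cost grows as the square root of the genus. Table~\ref{tab} compares this with earlier bounds. The exact powers of the logarithms remain open. Our proof also leaves open the cases of one-way moves and stochastic transitions.

\begin{table}[h]
\centering
\caption{Worst-case decoder norm for exact representation. The first two rows concern one stage or one discount. All rows but the last concern single goals.}\label{tab}
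\begin{tabular}{lll}
\toprule
Source & Environment & Norm\\
\midrule
\cite{hss} & trees & $\Theta(\log H)$\\
\cite{ozawa} & hyperbolic, bounded degree (discounted) & constant depending on $G$\\
Theorem~\ref{thm:upper}(a) & planar & $O(\log^3T)$\\
Theorem~\ref{thm:upper}(b) & grid mazes & $O(\log^3H)$\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & genus $g$, $k$ goals, $H\ge\log_2T$ & $\widetilde\Theta(\sqrt{\min\{T,g+k\}})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{source} Manda Kausthubh and Raghuram Bharadwaj. Generalisation in multi-task offline Q-learning. arXiv:2512.20220, 2025.
\bibitem{baker} B. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 1994.
\bibitem{borsa} D. Borsa, T. Graepel and J. Shawe-Taylor. Learning shared representations in multi-task reinforcement learning. arXiv:1603.02041, 2016.
\bibitem{cw} B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 1989.
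\bibitem{eppstein} D. Eppstein. Dynamic generators of topologically embedded graphs. \emph{SODA}, 2003.
\bibitem{foster} D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem{fmw} V. Fredslund-Hansen, S. Mozes and O. Weimann. A tight bound for facial distance patterns in planar graphs. arXiv:2608.07187, 2026.
\bibitem{galashin} P. Galashin. Plabic graphs and zonotopal tilings. \emph{Proc. London Math. Soc.}, 2018. arXiv:1611.00492.
\bibitem{gw} B. G\"artner and E. Welzl. Vapnik--Chervonenkis dimension and (pseudo-)hyperplane arrangements. \emph{Discrete Comput. Geom.}, 1994.
\bibitem{hss} U. Haagerup, T. Steenstrup and R. Szwarc. Schur multipliers and spherical functions on homogeneous trees. \emph{Internat. J. Math.}, 2010. arXiv:0908.4424.
\bibitem{hlw} D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 1994.
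\bibitem{hu} J. Hu, X. Chen, C. Jin, L. Li and L. Wang. Near-optimal representation learning for linear bandits and linear RL. \emph{ICML}, 2021.
\bibitem{ishfaq} H. Ishfaq et al. Offline multitask representation learning for reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem{kks} K. Kawarabayashi, P. Klein and C. Sommer. Linear-space approximate distance oracles for planar, bounded-genus, and minor-free graphs. \emph{ICALP}, 2011.
\bibitem{kluk} K. Kluk et al. A polynomial coreset for furthest neighbor in planar metrics. arXiv:2603.28100, 2026.
\bibitem{lp} J. Li and M. Parter. Planar diameter via metric compression. \emph{STOC}, 2019.
\bibitem{lmss} N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 2007.
\bibitem{ozawa} N. Ozawa. Weak amenability of hyperbolic groups. \emph{Groups Geom. Dyn.}, 2008.
\bibitem{schaul} T. Schaul, D. Horgan, K. Gregor and D. Silver. Universal value function approximators. \emph{ICML}, 2015.
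\bibitem{ss} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{thorup} M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. \emph{J. ACM}, 2004.
\bibitem{wang} T. Wang and P. Isola. On the learning and learnability of quasimetrics. \emph{ICLR}, 2022.
\bibitem{zp} D. W. Zheng and D. Prigan. Faster planar diameter using pseudoline envelopes. arXiv:2611.05019, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem 1a}

We treat a single disc, then partition a graph of small radius into discs, and finally assemble the pieces. We use Theorem~\ref{thm:net}, which is proved independently in Appendix~\ref{app:net}.

\subsection{Fourier expansion}

Let $u_1,\dots,u_T$ be functions on a finite set with values in the nonnegative integers. Define
\[
M_u\bigl(x,(t,j)\bigr)=\frac{(j-u_t(x))_+}{H},\qquad E_\theta(x,t)=e^{\iu\theta u_t(x)} .
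\]
For $j\in[H]$ and $|\theta|\le\pi$, the kernel $F_j(\theta)=\sin^2(j\theta/2)/\sin^2(\theta/2)$ satisfies $0\le F_j(\theta)\le\min\{H^2,\pi^2/\theta^2\}$. Fej\'er's identity states that
\[
(j-u)_+=\frac1{2\pi}\int_{-\pi}^{\pi}F_j(\theta)e^{\iu\theta u}\,d\theta\qquad(u=0,1,2,\dots).
\]
The factor $F_j(\theta)$ only rescales columns. By (P1), the triangle inequality and the substitution $\xi=H\theta$,
\begin{equation}\label{eq:fejer}
\gamma_2(M_u)\le\frac1{2\pi}\int_{-\pi H}^{\pi H}\min\Bigl\{1,\frac{\pi^2}{\xi^2}\Bigr\}\,\gamma_2(E_{\xi/H})\,d\xi .
\end{equation}
By (P2), $\gamma_2(E_\theta)\le\sqrt T$. The weight has integral $4\pi$ over $\mathbb R$, so $B^*\le2\sqrt T$.

\subsection{One disc}

Call $u$ an \emph{exit function} of a disc graph $D$ if
\[
u(x)=\min_{p\in\partial D}\bigl(\rho_D(x,p)+b(p)\bigr)
\]
for some nonnegative integers $b(p)$.

\begin{lemma}\label{lem:disc}
If $D$ has perimeter at most $45H$, then any family $u$ of at most $T$ exit functions satisfies $\gamma_2(M_u)\le\beta$, where $\beta=C\log^22m$.
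\end{lemma}

\begin{proof}
We first show that, for $0<|\theta|\le\pi$,
\begin{equation}\label{eq:chain}
\gamma_2(E_\theta)\le C(1+H|\theta|)\log2m .
\end{equation}
Fix $p_0\in\partial D$ and put $v_t(x)=u_t(x)-\rho_D(x,p_0)$. Each $v_t$ is a minimum of functions that are $1$-Lipschitz for $\Delta$, so it is $1$-Lipschitz too. By (P1), we may replace row $x$ of $E_\theta$ by $e(x)=(e^{\iu\theta v_t(x)})_t$.

Let $\delta_0=\min\{H,1/|\theta|\}$, $\delta_\ell=2^{-\ell}\delta_0$ and $J=\lceil\log_22m\rceil$. Theorem~\ref{thm:net} gives $\delta_\ell$-nets of size at most $C(H/\delta_\ell)^2$. Let $x_J$ be the point nearest to $x$ in net $J$. Recursively, let $x_{\ell-1}$ be the point nearest to $x_\ell$ in net $\ell-1$, with ties broken by a fixed rule. Then
\[
e(x)=e(x_0)+\sum_{\ell=1}^J\bigl(e(x_\ell)-e(x_{\ell-1})\bigr)+\bigl(e(x)-e(x_J)\bigr).
\]
Regard each term as a matrix with rows indexed by $x$, and apply (P2).
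\begin{itemize}
\item The first term has norm at most $CH/\delta_0\le C(1+H|\theta|)$.
\item In the $\ell$th difference, the row is determined by $x_\ell$, and its entries have modulus at most $|\theta|\delta_{\ell-1}$. The norm is at most $C(H/\delta_\ell)|\theta|\delta_{\ell-1}=2CH|\theta|$.
\item If $m=H$, then $\delta_J<1$, and the last term vanishes because $\Delta$ is integer-valued. If $m=T$, its norm is at most $\sqrt T|\theta|\delta_J\le1$.
\end{itemize}
This proves \eqref{eq:chain}. In \eqref{eq:fejer}, use \eqref{eq:chain} on $|\xi|\le\pi m$, which contributes at most $C\log^22m$. The remaining range is empty unless $m=T$. There the bound $\sqrt T$ contributes at most $C\sqrt T/T$.
\end{proof}

\subsection{Partition into discs}

Call a vertex set $X$ of a graph \emph{enclosed} if it can be mapped to vertices of a disc graph of perimeter at most $45H$ so that, for every nonempty vertex set $Z'$ disjoint from $X$, the function $\rho(\cdot,Z')$ agrees on $X$ with an exit function.

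\begin{lemma}\label{lem:parts}
Let $G$ be a connected graph of genus $g$ in which every vertex is within distance $3H$ of a vertex $o$. Let $Z$ be a set of at most $N$ vertices, and let $\Lambda=\lfloor\log_2N\rfloor+1$. There are successively finer partitions $\cP_0,\dots,\cP_\Lambda$ of the vertices such that:
\begin{itemize}
\item[(i)] $\cP_0$ has at most $24g+1$ parts, and each part splits into at most seven at the next level;
\item[(ii)] each part of $\cP_\Lambda$ that meets $Z$ has at most three vertices;
\item[(iii)] each part, other than the whole vertex set, is enclosed.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $G$ has an edge. Embed it in the orientable surface of genus $g$. Since the genus is minimal, every face is an open disc. Put a new vertex in each face and join it to each corner by an edge of length $3H$. Distances between old vertices are unchanged, because they were at most $6H$. All faces of the new graph $G^+$ are triangles.

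Let $\cT$ be a shortest-path tree of $G^+$ rooted at $o$. Every path in $\cT$ has length at most $12H$. A tree does not separate the surface, so the dual graph has a spanning tree $\cT^*$ that uses only edges outside $\cT$. Its nodes are triangles and have degree at most three. By Euler's formula, $2g$ edges are in neither tree; call them \emph{extra}. For a subtree $U$ of $\cT^*$, let $q(U)$ count the sides of its triangles that are extra or correspond to edges of $\cT^*$ leaving $U$. Assign each old vertex to one triangle containing it, and let $X_U$ be the set assigned to triangles of $U$.

\emph{Step 1: if $1\le q(U)\le3$, then $X_U$ is enclosed.}
Take the subgraph formed by $\cT$, the extra edges, and the edges dual to those leaving $U$. Its faces are obtained by gluing triangles along subtrees of $\cT^*$, so they are open discs, and one of them corresponds to $U$. Repeatedly delete vertices of degree one. Each deletion absorbs a pendant edge into the surrounding face, which remains an open disc. Edges outside $\cT$ lie on cycles and survive. Let $\Omega$ be the resulting face corresponding to $U$. It contains the interiors of the triangles of $U$, and of no other triangle.

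As no vertex of degree one remains, the boundary walk of $\Omega$ never immediately reverses an edge. It therefore consists of $q(U)$ edges outside $\cT$, separated by possibly trivial paths in $\cT$. Its length is at most $3(3H+12H)=45H$. Cutting along this walk gives a disc graph $D$ and a map $\iota:D\to G^+$ that preserves edge lengths. Identify each $x\in X_U$ with its copy in its assigned triangle.

Every triangle at a vertex of $\Omega$ belongs to $U$. Hence a set $Z'$ of old vertices disjoint from $X_U$ is disjoint from $\Omega$. For $x\in X_U$ it follows that
\[
\rho(x,Z')=\min_{p\in\partial D}\bigl(\rho_D(x,p)+\rho_{G^+}(\iota(p),Z')\bigr).
\]
Indeed, ``$\le$'' holds because $\iota$ maps paths to walks of the same length. For ``$\ge$'', follow a shortest path from $x$ to $Z'$ up to its first vertex outside $\Omega$. If $x\notin\Omega$, take $p=x$.

\emph{Step 2: the partitions.}
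We mark nodes of $\cT^*$. The \emph{pieces} are the single marked nodes and the components of the unmarked nodes. At level $0$, mark the at most $4g$ triangles that have an extra side. Also mark the at most $4g$ nodes of degree three in the smallest subtree containing them. This gives at most $24g+1$ pieces. Each unmarked component has at most two marked neighbors, since otherwise it would contain a node of degree three in that subtree.

To pass to the next level, consider each unmarked component $U$ for which $X_U$ meets $Z$. Mark a centroid, that is, a node whose removal leaves components carrying at most half of $X_U\cap Z$ each. If $U$ has two marked neighbors, also mark the median of these two and the centroid. Then $U$ splits into at most seven pieces, and unmarked components still have at most two marked neighbors. Thus $q(U)\le3$ for every piece at every level, and $q(U)\ge1$ unless $U=\cT^*$.

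Let $\cP_\ell$ consist of the nonempty sets $X_U$ at level $\ell$. Properties (i) and (iii) follow. After $\Lambda$ rounds no vertex of $Z$ is assigned to an unmarked component, which gives (ii).
\end{proof}

\subsection{Assembly}

Fix a root of $G$, and call the distance from it \emph{depth}. For $i\ge0$, let $\cS_i$ be the states of depth in $[iH,(i+1)H)$, and consider only nonempty $\cS_i$. Form $G_i$ from the subgraph induced by depths at most $(i+2)H$ by contracting all vertices of depth at most $(i-1)H$ to one vertex. Nothing is contracted when $i=0$. The graph $G_i$ is connected and has radius at most $3H$. Let $g_i$ be its genus.

Let $Z_t^i$ be the goals of task $t$ with depth in $((i-1)H,(i+2)H]$. A path of length less than $H$ from $\cS_i$, in either $G$ or $G_i$, stays where the two graphs coincide. The rows of $M$ in $\cS_i$ can therefore be computed from $G_i$ and the sets $Z_t^i$. They vanish on task $t$ if $Z_t^i$ is empty. We claim that
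\begin{equation}\label{eq:sums}
\sum_i|Z_t^i|\le3k,\qquad\sum_ig_i\le3g .
\end{equation}
The first inequality is immediate. For the second, let $\Gamma(a)$ be the genus of the subgraph induced by depths at most $a$, with $\Gamma(a)=0$ for $a\le0$. By telescoping, it suffices to show that
\[
g_i\le\Gamma((i+2)H)-\Gamma((i-1)H).
\]
This is clear for $i=0$. For $i\ge1$, embed the larger subgraph in a surface of genus $\Gamma((i+2)H)$. A thin neighborhood of the smaller subgraph is a connected surface with boundary, of some genus $g'\ge\Gamma((i-1)H)$. Replace it by a sphere with the same number of holes, respecting orientations. The Euler characteristic rises by $2g'$, so the genus falls by $g'$. Inside the new part, join one point to all the cut edge ends, using one bundle of parallel arcs for each hole. This embeds $G_i$ and proves \eqref{eq:sums}.

Apply Lemma~\ref{lem:parts} to each $G_i$ with $Z=\bigcup_tZ_t^i$. For $x\in\cS_i$ and $Z_t^i\ne\emptyset$, let $\ell(x,t)$ be the first level at which the part containing $x$ is disjoint from $Z_t^i$. Put $\ell(x,t)=\infty$ if there is no such level. Let $M_\ell$ keep the entries of $M$ with $\ell(x,t)=\ell$ and be zero elsewhere. Then
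\[
M=M_0+\dots+M_\Lambda+M_\infty .
\]

For finite $\ell$, group the rows of $M_\ell$ by the index $i$ and by their part at level $\ell$. Whether $\ell(x,t)=\ell$ depends on $x$ only through its group. By (iii), Lemma~\ref{lem:disc} and (P1), every group has norm at most $\beta$. Now fix a column, belonging to task $t$, and use \eqref{eq:sums}.
\begin{itemize}
\item In $M_0$ it is nonzero in at most $\sum_{i:Z_t^i\neq\emptyset}(24g_i+1)\le72g+3k$ groups.
\item In $M_\ell$ with $1\le\ell\le\Lambda$, it is nonzero only in parts whose parent meets $Z_t^i$. There are at most $21k$ of these.
\item In $M_\infty$ it has at most $9k$ nonzero entries by (ii), each at most one.
\end{itemize}
By (P3), with single rows as the blocks of $M_\infty$,
\[
B^*\le\beta\sqrt{72g+3k}+\Lambda\beta\sqrt{21k}+3\sqrt k\le C\bigl(\sqrt g+\sqrt k\log2N\bigr)\log^22m .
\]
This proves Theorem~\ref{thm:upper}(a). \qed

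\section{Proof of Theorems 1b and 1c}

\textbf{Part (b).}
Tile the lattice by $H\times H$ boxes. A path of length less than $H$ starting in a box stays in the concentric $3H\times3H$ box. Group the rows of $M$ by their box, and then by their component in the subgraph induced on the larger box. Such a component is planar and has at most $9H^2$ vertices. A task whose goal lies outside it vanishes on the group. By part (a), each group has norm at most $C\log^32H$. Each goal lies in at most nine of these components, so (P3) completes the proof. \qed

\medskip\noindent\textbf{Part (c).}
For integers $u\ge0$,
\[
\gamma^u=\sum_{j\ge1}a_j(1-u/j)_+,\qquad a_j=j(1-\gamma)^2\gamma^{j-1}.
\]
The weights satisfy $\sum_ja_j=1$ and $\sum_jja_j=(1+\gamma)/(1-\gamma)$. The matrix $(1-\rho(x,Z_t)/j)_+$ is a submatrix of $M$ for horizon $j$. Convexity of $\gamma_2$ gives (a) with $m=T$. For (b), apply Jensen's inequality to $j\mapsto\log^3(e^2j)$, which is concave on $[1,\infty)$. \qed

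\section{Proof of Theorem 2}

Let $R=2^\ell$, and let $x\cdot y$ denote the inner product modulo two on $\{0,1\}^\ell$. We use the standard spectral bound for the Hadamard matrix. If every entry of a real matrix $A$ is within $\alpha/4$ of $\alpha\mathbf 1[x\cdot y=0]$, where $\alpha>0$, then
\begin{equation}\label{eq:had}
\gamma_2(A)\ge\alpha\sqrt R/4,\qquad\operatorname{rank}A\ge R/25 .
\end{equation}
To see this, note that $W(x,y)=(-1)^{x\cdot y}$ has operator norm $\sqrt R$, and that $\langle A,W\rangle\ge\alpha R^2/2-\alpha R^2/4$. So $A$ has trace norm at least $\alpha R^{3/2}/4$. The first bound follows from (P4). The second follows because the trace norm is at most $\sqrt{\operatorname{rank}A}\,\|A\|_F$ and $\|A\|_F\le5\alpha R/4$.

In parts (a) and (b) we repeat tasks if necessary to obtain exactly $T$.

\medskip\noindent\textbf{Part (a).}
Let $R$ be the largest power of two not exceeding $\mu$. Place states labeled by $x\in\{0,1\}^\ell$ at spacing $H$ along a path. Give task $y$ the goal set $\{x:x\cdot y=0\}$, which is nonempty and has at most $k$ elements. On these states $M(x,(y,H))=\mathbf 1[x\cdot y=0]$. Apply \eqref{eq:had} with $\alpha=1$. \qed

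\medskip\noindent\textbf{Part (b).}
Take the largest $\ell\ge1$ with $4\ell2^\ell\le\mu$. Then $R\ge c\mu/\log\mu$ and $\ell+2\le\log_2\mu\le H$. We use a butterfly network that carries a parity bit. Its vertices are the triples $(i,z,b)$ with $0\le i\le\ell$, $z\in\{0,1\}^\ell$ and $b\in\{0,1\}$. Its edges are
\[
(i-1,z,b)\sim(i,z',b+z_iz_i'\bmod 2)\qquad\text{whenever $z'$ agrees with $z$ outside coordinate $i$.}
\]
Degrees are at most four. There are $4\ell2^\ell\le g$ edges, so one handle per edge shows that the genus is at most $g$.

For each $y$, exactly one path from $(0,x,b)$ increases $i$ at every step and ends at level $\ell$ with label $y$. Its last vertex is $(\ell,y,b+x\cdot y)$. Taking $y=0$ connects all level-zero vertices with the same bit. Taking $x\cdot y\ne x'\cdot y$ connects the two bits. Every vertex has a path to level zero, so the graph is connected.

The distance from $(0,x,0)$ to $(\ell,y,0)$ is $\ell$ if $x\cdot y=0$. Otherwise a backward step is needed, and the distance is at least $\ell+2$. Subdivide every edge into $\sigma=\lfloor H/(\ell+2)\rfloor$ edges, and let task $y$ have the goal $(\ell,y,0)$. For $j=(\ell+2)\sigma\le H$,
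\[
M\bigl((0,x,0),(y,j)\bigr)=\alpha\mathbf 1[x\cdot y=0],\qquad\alpha=\frac{2\sigma}H\ge\frac1{\ell+2}\ge\frac1{\log_2\mu}.
\]
Now \eqref{eq:had} gives both bounds. \qed

\medskip\noindent\textbf{Part (c).}
Let $\psi$ be finitely supported. By \cite[Theorem 0.2]{hss}, on the homogeneous tree of infinite degree, the Schur norm of $\psi(\rho(x,y))$ equals the trace norm of $(\psi(i+j)-\psi(i+j+2))_{i,j\ge0}$. This Schur norm is the supremum of $\gamma_2$ over finite subtrees.

Take $\psi(u)=(1-u/H)_+$. The Hankel matrix is supported on an $H\times H$ block. With its columns reversed, this block equals $(2U-I)/H$, where $U$ is the triangular all-ones matrix. The singular values of $U$ are $1/\bigl(2\sin\frac{(2i-1)\pi}{4H+2}\bigr)$ for $i\in[H]$, and their sum is at least $cH\log H$. Taking every vertex of a suitable finite subtree as a goal gives $B^*\ge c\log H-1$. Since also $B^*\ge1$, the claim follows. \qed

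\section{Proof of Theorem 3}\label{app:net}

The idea is to place the profiles in one layer of a three-dimensional family of sets. Balls of radius about $\delta$ in that family have at least $c\delta^3$ members. The balls centered at profiles lie in a slab with at most $C\delta L^2$ members, so only $C(L/\delta)^2$ of them can be disjoint.

\subsection{Results used}

Two subsets $A,A'$ of a finite cyclically ordered set $I$ are \emph{chord separated} if there are no $i_1,i_2,i_3,i_4$ in cyclic order with $i_1,i_3\in A\setminus A'$ and $i_2,i_4\in A'\setminus A$. A family $\cC\subseteq2^I$ is \emph{maximum of dimension $v$} if it has VC dimension at most $v$ and has $\sum_{j\le v}\binom{|I|}j$ members. We measure distance between sets by $|A\triangle A'|$. An \emph{edge in direction $i$} is a pair of members with symmetric difference $\{i\}$.
\begin{itemize}
\item[(F1)] \cite[Theorem 1.2]{galashin}. An inclusion-maximal family of pairwise chord separated subsets of $I$ has $\sum_{j\le3}\binom{|I|}j$ members. Exactly $j(|I|-j)+1$ of them have size $j$.
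\item[(F2)] \cite{gw}. A maximum family of dimension $v\ge1$ is connected by its edges. For each $i\in I$, the family $\cC^i=\{A\subseteq I\setminus\{i\}:A,\,A\cup\{i\}\in\cC\}$ is maximum of dimension $v-1$ on $I\setminus\{i\}$.
\item[(F3)] \cite{hlw}. A family with $R$ members and VC dimension at most $v$ has at most $vR$ edges.
\end{itemize}

\subsection{Volume of balls}

\begin{lemma}\label{lem:ball}
Let $\cC\subseteq2^I$ be maximum of dimension $v$, and let $r$ be an integer with $1\le r\le|I|-v+1$. Every $A\in\cC$ has at least $r^v/v!$ members of $\cC$ within distance $vr$.
\end{lemma}

\begin{proof}
We use induction on $v$, the case $v=0$ being trivial. First we find edges in $r$ distinct directions whose ends are within distance $r$ of $A$. Suppose that a set $I'$ of fewer than $r$ directions has been found. The members reachable from $A$ by edges with directions in $I'$ are within distance $|I'|$ of $A$. They do not exhaust $\cC$, because by (F2) every direction occurs. By connectedness, some edge leaves them. It has a new direction, and its ends are within distance $|I'|+1\le r$ of $A$.

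The edge found in direction $i$ is a member of $\cC^i$. By induction, at least $r^{v-1}/(v-1)!$ members of $\cC^i$ are within distance $(v-1)r$ of it. Each gives an edge in direction $i$ with both ends within distance $vr$ of $A$. The ball thus contains at least $r^v/(v-1)!$ edges, and (F3) completes the proof.
\end{proof}

\subsection{Profiles are chord separated}

This step adapts the crossing argument of Li and Parter \cite{lp}. Subdivide all edges of $D$ into segments of length $1/2$. The resulting graph is bipartite, so the distances from any vertex to the two ends of a segment differ by exactly $1/2$. List its boundary vertices as $p_i$, $i\in I=\mathbb Z/2L\mathbb Z$, and put
\[
A_x=\{i:\rho_D(x,p_{i+1})>\rho_D(x,p_i)\}.
\]
The increments sum to zero, so $|A_x|=L$. For two vertices $x,x'$, let $f=\rho_D(x,\cdot)-\rho_D(x',\cdot)$. Then $f(p_{i+1})-f(p_i)=\mathbf 1_{A_x}(i)-\mathbf 1_{A_{x'}}(i)$. Hence
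\begin{equation}\label{eq:ham}
\Delta(x,x')\le|A_x\triangle A_{x'}| .
\end{equation}

Suppose that $A_x$ and $A_{x'}$ are not chord separated. Then $f$ rises, falls, rises and falls on four boundary segments in cyclic order. Removing these segments leaves four arcs. Take a maximizer of $f$ on each arc that follows a rise, and a minimizer on each arc that follows a fall. Each of the two maxima exceeds each of the two minima. Let $\tau$ be the smaller maximum. The four chosen vertices lie alternately in $\{f\ge\tau\}$ and $\{f<\tau\}$.

If $y'$ is on a shortest path from $x$ to $y$, the triangle inequality gives $f(y')\le f(y)$. So $\{f<\tau\}$ induces a connected subgraph. The same argument from $x'$ shows that $\{f\ge\tau\}$ is connected. We obtain two vertex-disjoint paths in a disc that join alternating pairs of boundary points, which is impossible. The sets $A_x$ are therefore pairwise chord separated.

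\subsection{Packing}

Extend $\{A_x\}$ to an inclusion-maximal chord separated family $\cC$. No four points are shattered, since the two alternating traces cannot both occur. By (F1), $\cC$ is maximum of dimension three, and it has at most $L^2+1$ members of each size.

Choose a maximal set of vertices $x$ of $D$ whose sets $A_x$ are at pairwise distances greater than $\delta$, and let $R$ be its size. By \eqref{eq:ham} it is a $\delta$-net. If $\delta\ge2L$, then $R=1$. If $\delta<6$, then $R\le L^2+1$.

Otherwise put $r=\lfloor\delta/6\rfloor$, so that $\delta/12\le r\le2L-2$. The balls of radius $3r$ in $\cC$ around the chosen sets are disjoint. By Lemma~\ref{lem:ball}, each has at least $r^3/6$ members. All these members have sizes between $L-3r$ and $L+3r$. Therefore
\[
R\,\frac{r^3}6\le(6r+1)(L^2+1),\qquad\text{and so}\qquad R\le\frac{42(L^2+1)}{r^2}.
\]
In every case $R\le C(1+L/\delta)^2$. \qed

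\section{Proof of Corollary 1}

\textbf{Part (a).}
Factor $M/B$ using $|\cS|+TH$ vectors in the unit ball. By the Johnson--Lindenstrauss lemma, a linear map into dimension $CB^2\varepsilon^{-2}\log(2|\cS|TH)$ preserves their inner products to within $\varepsilon/B$. \qed

\medskip\noindent\textbf{Part (b).}
Realizability is Theorem~\ref{thm:upper}. The complexity bound is the argument of Srebro and Shraibman \cite{ss}. The class consists of the $|\cS|K\times T$ matrices with $\gamma_2\le B$. By Grothendieck's inequality, it lies in $2B$ times the convex hull of the rank-one sign matrices, of which there are at most $2^{|\cS|K+T}$. Massart's finite class lemma bounds its Rademacher complexity on $nT$ points by $2B\sqrt{2(\log2)(|\cS|K+T)/(nT)}$. \qed

\medskip\noindent\textbf{Part (c).}
Apply Theorem~\ref{thm:upper} to the family of all tasks with at most $k$ goals, for which $N=|\cS|$ and $m\le H$. Linear functions of norm at most $B$ on the unit ball have Rademacher complexity at most $B/\sqrt n$. \qed

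\end{document}
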